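# Concentration Is Not Enough for Certified Robustness: The Role of Spectral Activations in Lipschitz Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When the classes of a data distribution concentrate on separated low-dimensional sets, a robust classifier exists. We ask whether a Lipschitz network of reasonable size can certify this robustness, and show that the answer depends on the activation. Consider distinguishing normalized random matrices of rank $d$ from those of rank $4d$, in ambient dimension $n=d^4$. The optimal $\ell_2$ robustness radius is $1/2+o(1)$. We prove that, for an absolute constant $c>0$, no spectrally normalized network with $\exp(n^c)$ neurons certifies even radius $n^{-c}$ on noticeably more than half of the data. This holds at every depth and for all 1-Lipschitz activations acting on groups of at most $n^c$ neurons. It also holds for networks certified by LipSDP. In contrast, a polynomial-size network that applies ReLU to the *eigenvalues* of its hidden layers certifies radius $1/2-o(1)$. For arbitrary data, we characterize the size of such networks up to a polynomial by the positive semidefinite rank of a matrix of distances between classes.

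## 1 Introduction, Motivation and Contributions

Pal, Sulam and Vidal [PSV23] showed that adversarial examples can be avoided when the classes concentrate on small, separated sets. Their general theorem gives existence only. They constructed a certified classifier for one model, a finite union of subspaces, and proposed richer low-dimensional models as the next step. Behind this proposal is the expectation that low-dimensional structure can be converted into large certificates.

The standard way to obtain deterministic $\ell_2$ certificates is to build a network that is 1-Lipschitz by design [TSS18, ALG19]. Much work has gone into its activations and layers, including sorting [ALG19], learnable splines [NGBU22], and layers derived from semidefinite conditions [MDAA22, AHD+23, WM23]. Such networks were recently proved to approximate every 1-Lipschitz map [Gou26, MFS26]. With unlimited size, they can therefore certify any radius that the separation of the classes permits. The remaining question is whether they can do so *efficiently* on structured data.

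We show that they cannot, on low-rank matrices. The obstruction is shared by all these architectures: each nonlinearity acts on a few neurons at a time. One change removes it, namely applying ReLU to eigenvalues. Our contributions are as follows.

1. In Section 2 we prove a lower bound for all networks with local activations. Unless such a network has stretched-exponential size, its mean output is nearly the same on all distributions in a large family of quadratic generative models. These distributions can be far apart.

2. In Section 3 we determine what networks with spectral activations can certify. A small one exists if and only if the separation of the classes has a small semidefinite factorization.

3. In Section 4 we apply both results to matrices of rank $d$ and $4d$. Spectral networks of polynomial size certify the optimal radius up to $o(1)$. Local networks of size $\exp(n^c)$ lose a factor polynomial in the dimension.

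The first result is the main technical contribution. Complete proofs are in the appendices.

## 2 Local Activations Imply Vanishing Margins

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_t$ for $L^t$ norms. The letter $C$ denotes absolute constants. Given two inputs $x,x'$, we abbreviate $\Delta\varphi=\varphi(x)-\varphi(x')$. The data distribution $p$ has labels $1,\dots,K$ and class conditionals $q_1,\dots,q_K$.

**Definition 2.1 (Certified accuracy).** For a 1-Lipschitz map $F:\mathbb R^n\to\mathbb R^K$, set
$$\operatorname{rad}_F(x,k)=\min_{l\ne k}\frac{F_k(x)-F_l(x)}{\sqrt2},\qquad \operatorname{CA}(F,\epsilon)=\Pr_{(x,k)\sim p}\big(\operatorname{rad}_F(x,k)\ge\epsilon\big).$$

The function $\operatorname{rad}_F(\cdot,k)$ is 1-Lipschitz. Hence $\arg\max F$ predicts $k$ on the open ball of radius $\operatorname{rad}_F(x,k)$ around $x$.

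A *Lipschitz network* alternates affine maps, whose linear parts have norm at most 1, with 1-Lipschitz activations. Its *size* is its number of hidden coordinates. It is *$g$-local* if each activation divides its coordinates into groups of at most $g$ and applies a 1-Lipschitz map to each group. These maps are arbitrary and may differ between groups. ReLU, tanh and spline networks are 1-local, and MaxMin networks are 2-local. Sorting a layer of width $w$ reduces to $O(w^2)$ pairwise sorts.

Our lower bound uses only the following property of these networks.

**Definition 2.2 (Local certificate).** A map $F$ has an *$(s,r)$-certificate* if, for all $x,x'$,
$$|x-x'|^2-|F(x)-F(x')|^2=\sum_{j=1}^s\ell_j(x,x'),\tag{1}$$
where each $\ell_j$ is nonnegative and has rank at most $r$. Rank at most $r$ means that $\ell_j$ is a sum of $r$ products $u(x)v(x')$ of real Borel functions.

**Proposition 2.3.** *A $g$-local Lipschitz network of size $s$ has an $(n+2s,\,2g+2)$-certificate. A network with arbitrary weights and $s$ scalar neurons with slopes in $[0,1]$ has an $(n+2s,\,4)$-certificate if LipSDP [FRH+19], with diagonal multipliers, verifies that it is 1-Lipschitz.*

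The layers of [MDAA22, AHD+23, WM23] satisfy the LipSDP condition by construction. We next describe the data.

**Definition 2.4 (Flat distribution).** A distribution on $\mathbb R^n$ is *$\kappa$-flat* if it is the law of $n^{-1/2}(Q_1(\xi),\dots,Q_n(\xi))$, where $\xi$ is a standard Gaussian vector of any dimension, $Q_k(\xi)=\xi^\top A_k\xi-\operatorname{tr}A_k$, and the symmetric matrices $A_k$ satisfy
$$2\operatorname{tr}(A_kA_l)=\mathbf 1_{k=l},\qquad \Big\|\sum_ku_kA_k\Big\|\le\kappa|u|\quad\text{for all }u\in\mathbb R^n.$$

The first condition makes the distribution isotropic, with $\mathbb E|x|^2=1$. For small $\kappa$, the second makes each one-dimensional marginal nearly Gaussian. The dimension of $\xi$ can be much smaller than $n$, so a flat distribution can live on a low-dimensional set.

**Theorem 2.5.** *There is an absolute constant $\kappa_0>0$ such that the following holds for $\kappa\le\kappa_0$. Let $q_1,q_2$ be $\kappa$-flat distributions on $\mathbb R^n$. If $F$ has an $(s,r)$-certificate with $\max(r,\log s)\le\kappa^{-1/156}$, then*
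$$|\mathbb E_{q_1}F-\mathbb E_{q_2}F|\le C\kappa^{1/104}.$$

The theorem rests on the following lemma. Let $\gamma_n$ be the standard Gaussian measure, with variable $w$, and write $a_-=\max(-a,0)$.

**Lemma 2.6.** *Let $h>0$ be below a suitable absolute constant, and let $q$ be $h^{52}$-flat. There is a linear contraction $\Phi:L^2(q)\to L^2(\gamma_n)$ such that:*

1. *$\Phi1=1$, and $\Phi$ preserves expectations.*
2. *$\Phi x_k=c_hw_k/\sqrt n$ for every $k$, where $c_h\in[1-4h,1]$ depends only on $h$.*
3. *$\|(\Phi a)_-\|_2\le e^{-1/(3h)}\|a\|_4$ for every $a\ge0$.*

*Proof sketch of Theorem 2.5.* The bilinear form $\langle\Phi_1a,\Phi_2b\rangle$ behaves like a coupling of $q_1$ and $q_2$ with mean squared distance $O(h)$. No true coupling need have this property. By item 3, however, the form is almost nonnegative on each term of (1). Applying it to (1) bounds the difference of the means.

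To construct $\Phi$, we use a unitary flow on Gaussian space that rotates each quadratic $Q_k(\xi)$ into an independent coordinate $w_k$. The flow nearly preserves expectations of smooth nonlinear functions: the exact error is cubic in first derivatives and carries a factor $\kappa$. To control those derivatives, we evolve a whole interval of noise levels at once. The resulting vector bounds its own gradient, which closes a Gronwall inequality for the negative part. ∎

**Discussion on Theorem 2.5.**

- The bound is unconditional. It does not depend on depth, weight precision or the training procedure.
- It does not depend on the true distance between $q_1$ and $q_2$. In Section 4 that distance is $1+o(1)$.
- It also applies to Wasserstein critics. On those two distributions, a local critic of size $\exp(n^c)$ reports a distance tending to zero.

## 3 Semidefinite Separation Characterizes Small Spectral Networks

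For a symmetric matrix $t$, let $t_+$ be obtained by replacing its negative eigenvalues with zero, and put $t_-=t_+-t$. The map $t\mapsto t_+$ is the projection onto the positive semidefinite (PSD) cone. It is therefore 1-Lipschitz in Frobenius norm.

**Definition 3.1 (Spectral network).** A *spectral network* is a Lipschitz network whose hidden layers are spaces of block-diagonal symmetric matrices, with activation $t\mapsto t_+$.

Blocks of order one are ordinary ReLUs. Size still counts real coordinates. A forward pass takes one eigendecomposition per block, and the certificate is still the output margin.

The *PSD rank* of a kernel $M$ on $A\times B$ is the least $R$ such that $M(x,x')=\langle a(x),b(x')\rangle$ for some PSD matrices $a(x),b(x')$ of order $R$.

**Definition 3.2 (Separation rank).** Let $S_1,\dots,S_K$ be subsets of the unit ball at pairwise distance at least $2\epsilon>0$. Their *separation rank* $\operatorname{rk}(\epsilon)$ is the maximum over $k\ne l$ of the PSD rank of
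$$|x-x'|^2-4\epsilon^2\qquad(x\in S_k,\ x'\in S_l).$$

We say that $F$ *certifies $\epsilon$ on the sets* if $\operatorname{rad}_F(x,k)\ge\epsilon$ for all $k$ and all $x\in S_k$.

**Theorem 3.3.**

1. *If a spectral network of size $s$ certifies $\epsilon$ on the sets, then $\operatorname{rk}(\epsilon)\le n+4s+K+3$.*
2. *Suppose $R=K^2\operatorname{rk}(\epsilon)+K(n+1)$ is finite. For every $0<\tau<\epsilon$, a spectral network of size $O(R^4/\tau^4)$ certifies $\epsilon-\tau$ on the sets.*

*Proof sketch.* For part 1, add up the squared distance lost in each layer. For part 2, a factorization yields an isometry that exchanges a small part of the input for a small part of the desired output. The exchange uses an auxiliary matrix, which one spectral activation restores. After many exchanges the input has become the output. The auxiliary matrix is small enough that it can be initialized at zero. ∎

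**Discussion on Theorem 3.3.**

- Taking sets with $q_k(S_k)\ge1-\delta$ gives a quantitative counterpart of the strong concentration condition of [PSV23]. Separation gives a robust classifier, and separation rank measures the size of a certified spectral one.
- The factors $a(x),b(x')$ need not be continuous or computable. The network never evaluates them.
- Sum-of-squares proofs give networks. Suppose two classes are described by $M$ polynomial inequalities in total. Suppose also that $|x-x'|^2-4\epsilon^2$ is a combination of these constraints and the constant 1, with sum-of-squares coefficients of degree at most $2D$. Each coefficient has the form $v(x)^\top B(x')v(x)$, where $v$ lists the monomials of degree at most $D$ and $B\succeq0$. The PSD rank is thus at most $(M+1)\binom{n+D}{D}$.

## 4 Certified Classification of Low-Rank Matrices

**Example 4.1.** Let $m=d^2$ and $n=m^2$, and identify $\mathbb R^n$ with $\mathbb R^{m\times m}$. There are two equally likely classes, with ranks $d_1=d$ and $d_2=4d$. A sample from class $k$ is
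$$X=\frac{UV^\top}{m\sqrt{d_k}},$$
where $U,V\in\mathbb R^{m\times d_k}$ have independent standard Gaussian entries.

Both classes lie on a union of linear subspaces of dimension at most $4n^{3/4}$, with one subspace for each choice of row space. With high probability, samples have norm $1+o(1)$ and lie in two sets at distance $1-o(1)$. Apart from the normalization of the domain, the example is strongly concentrated in the sense of [PSV23].

**Theorem 4.2.** *For Example 4.1 and all sufficiently large $d$, the following hold.*

1. *No classifier has robust accuracy above $\frac12+4e^{-d/2}$ at radius $\frac12+\frac{12}{\sqrt d}$.*
2. *A spectral network $F$ of size $O(n^5)$ satisfies*
$$\operatorname{CA}\Big(F,\ \frac12-\frac{13}{\sqrt d}\Big)\ge1-4e^{-d/2}.$$
*An explicit spectral network with two hidden layers and size $O(n^2)$ has the same guarantee at radius $\frac1{16}-\frac{12}{\sqrt d}$.*
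3. *Every $F$ with an $(s,r)$-certificate and $\max(r,\log s)\le d^{1/312}$ satisfies*
$$\operatorname{CA}\big(F,\ d^{-1/209}\big)\le\frac12+\frac1d.$$
*In particular, this holds for all $d^{1/400}$-local networks, and all LipSDP-certified networks, of size at most $\exp(d^{1/400})$.*

**Implications.** The task is computationally easy, since thresholding singular values solves it robustly. Certification is easy too, by part 2. The failure in part 3 is therefore caused by the architecture. No better scalar activation or weight parametrization can repair it. Spectral networks with small blocks are local, so they also fail: blocks of order $n^{\Omega(1)}$ are necessary.

## 5 Discussion and Related Work

**Lipschitz networks.** Anil, Lucas and Grosse [ALG19] asked whether spectrally constrained GroupSort networks are universal. Goujon [Gou26] and Murari, Furuya and Schönlieb [MFS26] proved universality for ReLU, MaxMin, residual and spline architectures. Theorem 4.2 shows that this universality can have stretched-exponential cost on low-rank data, even if a polynomial loss in radius is accepted.

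Leino [Lei23] studies the cost of tight certification with piecewise linear activations. The paper [DB26] studies the depth needed to approach the largest certified radius for a given boundary and activation. Li et al. [LJZ+22] prove exponential size bounds for robust classification of worst-case separated sets. Our hard instance is an explicit distribution that a small certified network of another kind solves. Rectifying eigenvalues is an existing operation, used for instance in SPDNet [HV17].

**Extended formulations.** Theorem 3.3 is modeled on the factorization theorems of Yannakakis [Yan91] and Gouveia, Parrilo and Thomas [GPT13]. Hrubeš [Hru20] related the nonnegative rank of shifted Hamming distance matrices to separation by linear programs. Our construction borrows three devices: the "lurking isometry" of operator theory [AM02], the reuse of a small catalyst from quantum algorithms [BJY24], and the rescaling of PSD factorizations [BDP15].

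Theorem 2.5 belongs with the separations between linear and semidefinite programs [BFPS12, CLRS13, KMR17, Faw21]. Those results do not directly give a large gap in Euclidean radius, which requires the hard matrix itself to consist of squared distances.

**Gaussian analysis.** The bilinear form in our proof plays the role of a pseudo-calibrated distribution [BHK+16]. Flatness is a vector version of the eigenregularity of De and Servedio [DS14], and is related to central limit theorems for Gaussian chaos [NP05]. Lemma 2.6 needs an exponentially small error, because it is summed over exponentially many neurons. Our generator has the form of the Hamiltonian for second-harmonic generation in quantum optics. Lemma B.2 adapts the complex-analytic method of [MN14, EI20].

## 6 Conclusion and Future Work

Concentration and separation make robust classification possible, but they do not make it certifiable by small standard Lipschitz networks. On low-rank matrices, local activations lose a polynomial factor in radius, while spectral activations lose only $o(1)$. For spectral networks, separation rank determines the required size up to a polynomial.

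The lower bound is asymptotic, and its exponents are small and not optimized. It concerns global certificates of the form (1), and does not address randomized smoothing or verifiers that adapt to each input. Theorem 3.3 concerns representation and gives no training algorithm. The main next steps are to find the true exponents and to learn whether trained spectral networks improve certificates on images.

## A Proof of Proposition 2.3

Telescope $|\Delta x|^2-|\Delta F|^2$ over the layers. An affine map with linear part $W$ and input $v$ contributes $|(I-W^\top W)^{1/2}\Delta v|^2$. This is a sum of $\dim v$ kernels of the form $(\Delta\varphi)^2$, each of rank at most 3. In total there are at most $n+s$ such terms.

A group with input $t$ and output $\sigma$ contributes $|\Delta t|^2-|\Delta\sigma|^2\ge0$. Expanding the squares shows that its rank is at most $2g+2$. There are at most $s$ groups.

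For the second claim, the preactivations $t_i$ and the output $F$ are affine in $x$ and the neuron outputs $\sigma_i$. The LipSDP condition says that, for some $\lambda_i\ge0$,
$$|\Delta x|^2-|\Delta F|^2-2\sum_i\lambda_i\,\Delta\sigma_i(\Delta t_i-\Delta\sigma_i)$$
is a PSD quadratic form in $(\Delta x,\Delta\sigma)$. It is therefore a sum of $n+s$ squares of the form $(\Delta\varphi)^2$. Each $\Delta\sigma_i(\Delta t_i-\Delta\sigma_i)$ is nonnegative by the slope condition and has rank at most 4. ∎

## B Proof of Lemma 2.6

### B.1 The flow

Work in the standard Gaussian space with variable $z=(\xi,w)$. Write $\partial_i=\partial/\partial\xi_i$ and $\bar\partial_k=\partial/\partial w_k$. Their adjoints are $\partial_i^*=\xi_i-\partial_i$ and $\bar\partial_k^*=w_k-\bar\partial_k$.

Give each $\xi_i$ weight 1 and each $w_k$ weight 2. Let $H_j$ be the finite-dimensional span of the Hermite polynomials of weighted degree $j$. For complex $|\zeta|\le1$, let $T_\zeta$ multiply $H_j$ by $\zeta^j$. This is a contraction of $L^2$. For real $\rho\in[-1,1]$, Mehler's formula gives
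$$T_\rho f(z)=\mathbb E_{z'}f\big(Bz+(I-B^2)^{1/2}z'\big),\tag{2}$$
where $z'$ is standard Gaussian and $B$ equals $\rho$ on $\xi$ and $\rho^2$ on $w$. Thus $T_\rho$ preserves positivity and contracts every $L^t$.

Define
$$\mathcal K=\sum_{i,j,k}(A_k)_{ij}\big(\bar\partial_k^*\partial_i\partial_j-\partial_i^*\partial_j^*\bar\partial_k\big).$$
This operator preserves each weighted degree and is skew-adjoint on each of the spaces $H_j$. Hence $e^{\theta\mathcal K}$ is unitary and commutes with $T_\rho$. Since $2\operatorname{tr}(A_kA_l)=\mathbf 1_{k=l}$, we have
$$\mathcal K1=0,\qquad \mathcal KQ_k=w_k,\qquad\mathcal Kw_k=-Q_k.$$
It follows that $e^{\pi\mathcal K/2}Q_k=w_k$.

Let $\nu$ be the uniform probability measure on $[1-h,1]$. Regard $a\in L^2(q)$ as a function of $\xi$, and put
$$\Phi a=\mathbb E_\xi\Big[e^{\pi\mathcal K/2}\int T_\rho T_{1-h}a\,d\nu(\rho)\Big].\tag{3}$$
Every factor is an $L^2$ contraction that fixes constants and preserves expectations. This proves item 1. Item 2 holds with $c_h=(1-h)^2\int\rho^2d\nu\ge(1-h)^4$. Item 3 requires two further lemmas.

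### B.2 An exact identity

**Lemma B.1.** *Let $Y=(Y_\alpha)$ be a finite vector of polynomials in $z$, evolving by $\partial_\theta Y=\mathcal KY$. Let $\Theta$ be a $C^3$ function whose derivatives have polynomial growth. With subscripts on $\Theta$ denoting partial derivatives,*
$$\Big|\frac d{d\theta}\mathbb E\,\Theta(Y)\Big|\le\kappa\sum_{\alpha,\beta,\gamma}\mathbb E\big[|\Theta_{\alpha\beta\gamma}(Y)|\,|\nabla Y_\alpha|\,|\nabla Y_\beta|\,|\nabla Y_\gamma|\big],$$
*where $\kappa$ is the flatness parameter.*

*Proof.* Sum over repeated indices. Moving the adjoints onto $\Theta_\alpha(Y)$ gives
$$\mathbb E[\Theta_\alpha\,\mathcal KY_\alpha]=(A_k)_{ij}\,\mathbb E\Big[\Theta_{\alpha\beta}\,\bar\partial_kY_\beta\,\partial_i\partial_jY_\alpha-\big(\Theta_{\alpha\beta}\,\partial_i\partial_jY_\beta+\Theta_{\alpha\beta\gamma}\,\partial_iY_\beta\,\partial_jY_\gamma\big)\bar\partial_kY_\alpha\Big].$$
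The terms with second derivatives of $Y$ cancel, because $\Theta_{\alpha\beta}$ is symmetric. By flatness,
$$\big|(A_k)_{ij}\,\partial_iY_\beta\,\partial_jY_\gamma\,\bar\partial_kY_\alpha\big|\le\kappa|\nabla Y_\alpha|\,|\nabla Y_\beta|\,|\nabla Y_\gamma|.\qquad∎$$

### B.3 Polynomial approximation in $L^4$

**Lemma B.2.** *For real $a\in L^4$ and an integer $D\ge1$, there is a real $b\in\bigoplus_{j\le D}H_j$ with*
$$\|T_{1-h}a-b\|_4\le\frac3h\,e^{-h^2D/2}\|a\|_4.$$

*Proof.* The family $T_{\tanh v}$ is analytic and contracts $L^2$ on the strip $|\operatorname{Im}v|\le\pi/4$. It contracts $L^\infty$ for real $v$. Stein's interpolation theorem [Ste56] says that a bounded analytic family which contracts $L^\infty$ on one edge of a strip, and $L^2$ on the other, contracts $L^4$ on the middle line. Hence $T_{\tanh v}$ contracts $L^4$ when $\operatorname{Im}v=\pm\pi/8$.

The images of these two lines, together with $\pm1$, form a closed contour. It consists of two arcs of the circles $|\zeta\pm i|=\sqrt2$ and has length $\sqrt2\pi$. It encloses $\rho=1-h$, at distance $\sqrt2-\sqrt{1+\rho^2}\ge h/3$.

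Let $\phi(\zeta)=2\zeta/(1+\zeta^2)$. Since $\phi(\tanh v)=\tanh2v$, we have $|\phi|=1$ on the contour. Also $\phi(\rho)\le1-h^2/2$. Therefore
$$E=\frac1{2\pi i}\oint\Big(\frac{\phi(\rho)}{\phi(\zeta)}\Big)^{D+1}\frac{T_\zeta a}{\zeta-\rho}\,d\zeta$$
has $\|E\|_4\le(3/h)e^{-h^2D/2}\|a\|_4$.

For $j>D$, the function $\zeta^j\phi(\zeta)^{-D-1}$ is a polynomial. Cauchy's formula then shows that $E$ and $T_\rho a$ have the same component in $H_j$. Take $b=\operatorname{Re}(T_\rho a-E)$. ∎

### B.4 Proof of item 3

Let $a\ge0$ with $\|a\|_4=1$. Set
$$D=\lceil h^{-3}\rceil,\qquad J=D+1,\qquad\eta=\frac3he^{-1/(2h)}\le1.$$
Lemma B.2 gives $b$ with $\|b-T_{1-h}a\|_4\le\eta$. In particular $\|b\|_4\le2$.

**Step 1: collect the noise levels in one vector.** For each $\theta$ and $z$, the function
$$P(\rho)=\big(T_\rho e^{\theta\mathcal K}b\big)(z)$$
is a polynomial of degree at most $D$. Let $Y=(Y_0,\dots,Y_D)$ be its coefficients in the orthonormal Legendre basis $p_0=1,p_1,\dots,p_D$ of $L^2(\nu)$. Then
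$$Y_0=\int P\,d\nu,\qquad |Y|=\|P\|_{L^2(\nu)},\qquad \partial_\theta Y=\mathcal KY.$$

At $\theta=0$, Jensen's inequality gives $\||Y|\|_4\le2$. By unitarity, $\||Y|\|_2\le2$ for all $\theta$. Gaussian hypercontractivity [Jan97] gives $\|f\|_4\le3^{D/2}\|f\|_2$ for polynomials of degree at most $D$. Since $\||Y|\|_4^2\le\sum_\alpha\|Y_\alpha\|_4^2$, we obtain
$$\||Y|\|_4\le2\cdot3^{D/2}\quad\text{for all }\theta.\tag{4}$$

The Legendre polynomials satisfy $p_\alpha^2\le2\alpha+1$ on $[1-h,1]$ and $\|p_\alpha'\|_{L^2(\nu)}^2=2\alpha(\alpha+1)(2\alpha+1)/h^2$. By Cauchy–Schwarz, every polynomial $P$ of degree at most $D$ therefore obeys
$$\|P\|_{L^\infty(\nu)}\le J\|P\|_{L^2(\nu)},\qquad\|P'\|_{L^2(\nu)}\le\frac{J^2}h\|P\|_{L^2(\nu)}.\tag{5}$$
Combining the first bound with $\|P\|_2^2\le\|P\|_\infty\|P\|_1$ gives
$$\|P\|_{L^2(\nu)}\le J\|P\|_{L^1(\nu)}.\tag{6}$$

**Step 2: define a potential.** For $y\in\mathbb R^J$, put
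$$\Theta(y)=|y|^4\chi\Big(\frac{y_0}{|y|}\Big),\qquad\chi(t)=\frac1{1+e^{\lambda(t-1/(4J))}},\qquad\lambda=16JD,$$
with $\Theta(0)=0$. The logistic function satisfies $|\chi^{(j)}|\le\lambda^j\chi$ for $j\le3$. The $j$th partial derivatives of $y_0/|y|$ are bounded by $C|y|^{-j}$. Hence $\Theta$ is $C^3$, and
$$|\Theta_{\alpha\beta\gamma}(y)|\le CJ^6|y|\,\chi(y_0/|y|).\tag{7}$$

Let $\Psi=\Theta(Y)^{1/4}$. Where $Y_0\le|Y|/(4J)$, we have $\chi\ge1/2$ and so $|Y|\le2\Psi$. Considering this region and its complement separately gives, everywhere,
$$(Y_0)_-\le2\Psi,\qquad|Y|\le4JY_0+10J\Psi.\tag{8}$$

**Step 3: bound the initial potential.** At $\theta=0$, let $N=\int(T_\rho b)_-\,d\nu$. Since $T_\rho T_{1-h}a\ge0$, we have $\|N\|_4\le\eta$. By (6), $|Y|\le J(Y_0+2N)$.

If $Y_0\le|Y|/(2J)$, this gives $\Psi\le|Y|\le4JN$. Otherwise $\chi\le e^{-4D}$, so $\Psi\le e^{-D}|Y|$. Thus
$$\|\Psi\|_4\le4J\eta+2e^{-D}\qquad\text{at }\theta=0.\tag{9}$$

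**Step 4: bound the gradient at every time.** Let $u=h/J^2$ and $T=T_{e^{-u}}$. Let $\Lambda$ be the matrix of $\rho\frac d{d\rho}$ in the Legendre basis. By (5), $\|u\Lambda\|\le1$. Applying $T$ in the variable $z$ replaces $P(\rho)$ by $P(e^{-u}\rho)$. Hence
$$TY=e^{-u\Lambda}Y\quad\text{pointwise in }z.$$
Consequently $|TY|\le e|Y|$, and the Jacobians satisfy $\|\nabla Y\|\le e\|\nabla TY\|$. Applying the positive operator $T$ to (8) yields
$$T|Y|\le4J\,TY_0+10J\,T\Psi\le11J\big(|Y|+T\Psi\big).\tag{10}$$

For a unit vector $v$, Gaussian integration by parts in (2) gives
$$\partial_vTY(z)=\mathbb E_{z'}\Big[Y\big(Bz+(I-B^2)^{1/2}z'\big)\,\big\langle B(I-B^2)^{-1/2}v,z'\big\rangle\Big].$$
The scalar factor is Gaussian with standard deviation at most $u^{-1/2}$. Split it at $4\sqrt D$ standard deviations and apply Cauchy–Schwarz to the tail. For standard normal $Z$, we have $(\mathbb E[Z^2\mathbf 1_{|Z|>4\sqrt D}])^{1/2}\le2e^{-2D}$. Therefore
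$$\|\nabla TY\|\le u^{-1/2}\big(4\sqrt D\,T|Y|+G\big),\qquad G=2e^{-2D}\big(T|Y|^2\big)^{1/2}.$$
By (4), $\|G\|_4\le4e^{-D}$. Together with (10), this gives
$$\|\nabla Y\|\le CJ^{5/2}h^{-1/2}\big(|Y|+T\Psi+G\big).\tag{11}$$

**Step 5: apply Gronwall's inequality.** Insert (7) and (11) into Lemma B.1. There are $J^3$ index triples, so
$$\frac d{d\theta}\mathbb E\Psi^4\le C\kappa J^{33/2}h^{-3/2}\,\mathbb E\Big[|Y|\chi\cdot\big(|Y|^3+(T\Psi)^3+G^3\big)\Big].$$
Here $|Y|^4\chi=\Psi^4$ and $|Y|\chi\le\Psi$. By Hölder's inequality and $\|T\Psi\|_4\le\|\Psi\|_4$, the expectation is at most $C(\mathbb E\Psi^4+e^{-4D})$. Since $J\le Ch^{-3}$ and $\kappa=h^{52}$, the prefactor is at most $Ch$. For small $h$, therefore,
$$\frac d{d\theta}\mathbb E\Psi^4\le\mathbb E\Psi^4+e^{-4D}.$$
Using (9) and (8), we conclude that $\|(Y_0)_-\|_2\le C(J\eta+e^{-D})$ at $\theta=\pi/2$.

At that time, $Y_0$ is within $\eta$ in $L^2$ of the function inside the brackets in (3). Conditional expectation does not increase the $L^2$ norm of the negative part. Thus, for small $h$,
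$$\|(\Phi a)_-\|_2\le Ch^{-4}e^{-1/(2h)}\le e^{-1/(3h)}.\qquad∎$$

## C Proof of Theorem 2.5

Let $h=\kappa^{1/52}$, so that $r,\log s\le h^{-1/3}$. Let $\Phi_1,\Phi_2$ be the maps of Lemma 2.6 for $q_1,q_2$. On finite sums of products of square-integrable functions, define
$$\Gamma\Big(\sum_ia_i(x)b_i(x')\Big)=\sum_i\langle\Phi_1a_i,\Phi_2b_i\rangle.$$
By bilinearity, this depends only on the kernel. We evaluate $\Gamma$ on each part of (1).

**The input term.** Items 1 and 2 of the lemma give
$$\Gamma(|x-x'|^2)=2-2c_h^2\le16h.\tag{12}$$

**The output term.** Let $f$ be a coordinate of $F$, with mean $\mu_k$ and variance $v_k$ under $q_k$. Since each $\Phi_k$ is a contraction satisfying item 1, we have $\langle\Phi_1f,\Phi_2f\rangle\le\mu_1\mu_2+\sqrt{v_1v_2}$. Hence $\Gamma((\Delta f)^2)\ge(\mu_1-\mu_2)^2$. Summing over coordinates gives
$$\Gamma(|\Delta F|^2)\ge|\mathbb E_{q_1}F-\mathbb E_{q_2}F|^2.\tag{13}$$

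**The certificate terms.** For $a,b\ge0$, split $\Phi_1a$ and $\Phi_2b$ into positive and negative parts. Item 3 gives
$$\Gamma\big(a(x)b(x')\big)\ge-2e^{-1/(3h)}\|a\|_4\|b\|_4.\tag{14}$$

Put $\omega(x)=1+|x|^2$. Each $Q_k$ is a quadratic of unit $L^2$ norm, so $\|Q_k\|_8\le C$ by hypercontractivity. Thus $\|\omega\|_4\le C$ under both distributions. Each term $\ell$ of (1) satisfies
$$0\le\ell(x,x')\le|x-x'|^2\le\omega(x)\omega(x').$$
Hence $\tilde\ell=\ell/(\omega(x)\omega(x'))$ takes values in $[0,1]$.

The functions $\tilde\ell(x,\cdot)$ span a space of dimension at most $r$. An Auerbach basis of this space in the supremum norm gives
$$\tilde\ell(x,x')=\sum_{i\le r}u_i(x)v_i(x'),\qquad|u_i|,|v_i|\le1.$$
Let $L=\lceil rs/h\rceil$ and divide $[-1,1]^r$ into $L^r$ equal cubes. Let the sets $E$ be their nonempty preimages under $u=(u_i)$, and choose $x_E\in E$. Write $\bar x=x_E$ for $x\in E$. Then
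$$\ell(x,x')=\sum_E\omega(x)\mathbf 1_E(x)\cdot\omega(x')\tilde\ell(x_E,x')+\sum_{i\le r}\omega(x)\big(u_i(x)-u_i(\bar x)\big)\cdot\omega(x')v_i(x').$$
Apply (14) to the first sum and contractivity to the second, using $|u_i(x)-u_i(\bar x)|\le2/L$. We get
$$\Gamma(\ell)\ge-C\big(L^re^{-1/(3h)}+r/L\big).$$
Since $\log(sL^r)=O(h^{-2/3})$ and $sr/L\le h$, it follows that $\sum_j\Gamma(\ell_j)\ge-Ch$ for small $h$.

Combining this with (1), (12) and (13) gives $|\mathbb E_{q_1}F-\mathbb E_{q_2}F|^2\le Ch$. ∎

## D Proof of Theorem 3.3

PSD rank is subadditive, by taking direct sums. For maps $\varphi,\psi$ into $\mathbb R^t$, the kernel $|\varphi(x)-\psi(x')|^2$ has PSD rank at most $t+1$. Indeed, it equals $|B(x')v(x)|^2$ with $v=(\varphi,1)$ and $B=[I,-\psi]$.

### D.1 Part 1

Telescope as in Appendix A. The affine maps contribute a squared distance in dimension $n+s$. Since $\langle t_+,t_-\rangle=0$, each activation contributes
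$$|\Delta t|^2-|\Delta t_+|^2=|\Delta t_-|^2+2\langle t_+(x),t_-(x')\rangle+2\langle t_-(x),t_+(x')\rangle.$$

Fix $k\ne l$ and let $f=(F_k-F_l)/\sqrt2$. The kernel $|\Delta F|^2-(\Delta f)^2$ is a squared distance in dimension $K-1$. On $S_k\times S_l$, the numbers $u=f(x)-\epsilon$ and $v=-f(x')-\epsilon$ are nonnegative, and
$$(\Delta f)^2-4\epsilon^2=(u^2+4\epsilon u)+(v^2+4\epsilon v)+2uv.$$

Thus $|x-x'|^2-4\epsilon^2$ is the sum of a squared distance in dimension $n+2s+K-1$, PSD products of total order at most $2s$, and three nonnegative products. Its PSD rank is at most $n+4s+K+3$. ∎

### D.2 Part 2

**Factorization.** On $S=\bigcup_kS_k$, let $y(x)=\sqrt2\,\epsilon\,e_k$ for $x\in S_k$. Adding the factorizations of the $K^2$ blocks, each extended by zero, gives PSD matrices of order $R$ with
$$|\Delta x|^2-|\Delta y|^2=4\langle a(x),b(x')\rangle\qquad(x,x'\in S).\tag{15}$$
All these inner products are at most 1, because $S$ lies in the unit ball.

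**Normalization.** First compress the factors to the span of the ranges of the $b(x')$. Some average of the $b(x')$ is then positive definite, so the $a(x)$ are bounded. Next compress to the span of the ranges of the $a(x)$. Neither step changes (15). If this span is zero, no normalization is needed.

Otherwise, let $\bar a\succ0$ maximize the determinant on the closed convex hull of the $a(x)$. First-order optimality gives $\operatorname{tr}(\bar a^{-1}a(x))\le R$. Convexity gives $\operatorname{tr}(\bar a\,b(x'))\le1$. Replace $a$ by $\bar a^{-1/2}a\bar a^{-1/2}$ and $b$ by $\bar a^{1/2}b\bar a^{1/2}$, so that $|a|\le R$ and $|b|\le1$. After a further scalar rescaling,
$$|a(x)|^2\le2R^2/\tau^2,\qquad|b(x)|^2\le\tau^2/2.$$

Setting $x=x'$ in (15) gives $\langle a(x),b(x)\rangle=0$. It follows that
$$(a(x)-b(x))_+=a(x),\qquad2\langle\Delta a,\Delta b\rangle=|\Delta y|^2-|\Delta x|^2.\tag{16}$$

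**Layers.** Let $L=\lceil4R^2/\tau^4\rceil$. For $0\le j\le L$, define the ideal states
$$z_j(x)=\frac1{\sqrt L}\big(\sqrt{L-j}\,x,\ \sqrt j\,y(x),\ a(x)\big).$$
Let $\tilde z_j(x)$ be the same vector with $a-b$ in place of $a$. By (16),
$$|\Delta z_j|^2+\frac{|\Delta b|^2}L-|\Delta\tilde z_{j+1}|^2=\frac{|\Delta x|^2-|\Delta y|^2+2\langle\Delta a,\Delta b\rangle}L=0.$$
So the correspondence $(z_j(x),b(x)/\sqrt L)\mapsto\tilde z_{j+1}(x)$ preserves distances. It extends to an affine isometry on the affine hull of its domain. Composing with the orthogonal projection onto that hull gives an affine contraction $W_j$ on the whole space.

Let $\sigma$ apply $t\mapsto t_+$ to the last block and fix the other two. By (16), $\sigma(\tilde z_{j+1})=z_{j+1}$. The network computes
$$\hat z_0=(x,0,0),\qquad\hat z_{j+1}=\sigma\big(W_j(\hat z_j,0)\big),$$
and outputs the middle block of $\hat z_L$. The first two blocks are bounded for inputs in the unit ball. They can therefore pass through scalar ReLUs, by adding a large bias and subtracting it afterwards.

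**Error.** Since $W_j$ and $\sigma$ are contractions, for $x\in S$ we have
$$|\hat z_{j+1}-z_{j+1}|^2\le|\hat z_j-z_j|^2+|b(x)|^2/L.$$
The initial squared error is $|a(x)|^2/L$. Hence
$$|F(x)-y(x)|^2\le|a(x)|^2/L+|b(x)|^2\le\tau^2,$$
and $F$ certifies $\epsilon-\tau$. Its size is at most $L(n+K+R^2)=O(R^4/\tau^4)$. ∎

## E Proof of Theorem 4.2

Let $S_k$ consist of the matrices $d_k^{-1/2}U_0V_0^\top$, where $U_0,V_0\in\mathbb R^{m\times d_k}$ have orthonormal columns. These matrices have unit Frobenius norm.

Take polar decompositions $U=\sqrt m\,U_0M$ and $V=\sqrt m\,V_0M'$. The frames $U_0,V_0$ are uniform and independent of $M,M'$. The singular values of an $m\times d_k$ Gaussian matrix lie within $\sqrt{d_k}+t$ of $\sqrt m$, except with probability $2e^{-t^2/2}$ [DS01]. Taking $t=\sqrt{d_k}$ gives $\|M-I\|,\|M'-I\|\le4/\sqrt d$ with probability at least $1-4e^{-d/2}$. On this event,
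$$\big|X-d_k^{-1/2}U_0V_0^\top\big|\le\|MM'-I\|\le12/\sqrt d.\tag{17}$$

**Part 1.** Couple the classes so that the frames of class 1 are the first $d$ columns of the frames of class 2. The corresponding points of $S_1$ and $S_2$ have inner product $1/2$, and hence distance 1. By (17), the samples are within $1+24/\sqrt d$ of each other, except with probability $8e^{-d/2}$. Their midpoint is then an adversarial example for at least one of them. Averaging over the two classes proves the claim.

**Part 2.** Let $X=d^{-1/2}U_0V_0^\top\in S_1$ and $X'\in S_2$. Put $t=1/(2\sqrt d)$, which equals $\|X'\|$. Then
$$|X-X'|^2-1=1-2\langle X,X'\rangle=\left\langle\frac1{\sqrt d}\begin{pmatrix}U_0\\V_0\end{pmatrix}\begin{pmatrix}U_0\\V_0\end{pmatrix}^{\!\top},\ \begin{pmatrix}tI&-X'\\-X'^\top&tI\end{pmatrix}\right\rangle.$$
Both factors are PSD, so $\operatorname{rk}(1/2)\le2m$. Theorem 3.3 with $\tau=d^{-1/2}$ gives a network of size $O(n^4d^2)=O(n^5)$ that certifies $1/2-\tau$ on $S_1,S_2$. By (17), passing to actual samples costs at most $12/\sqrt d$ in radius.

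For the explicit network, set
$$v=\frac1{\sqrt2}\begin{pmatrix}-tI&X\\X^\top&-tI\end{pmatrix}_+,\qquad f(X)=\left[\frac1{\sqrt2}\begin{pmatrix}0&v^\top\\v&0\end{pmatrix}_+\right]_{11}-\frac1{16}.$$
In the second formula, $v$ is written as a column vector in orthonormal coordinates. All the linear maps have norm 1, and $f=|v|/(2\sqrt2)-1/16$. We have $|v|=1/(2\sqrt2)$ on $S_1$ and $v=0$ on $S_2$. Thus $F=(f,-f)/\sqrt2$ certifies $1/16$ on these sets and has size $O(n^2)$. Applying (17) again finishes this part.

**Part 3.** For class $k$, take $\xi=(U,V)$ and $Q_{ij}=d_k^{-1/2}\sum_lU_{il}V_{jl}$. These quadratics are centered and orthonormal. For $u\in\mathbb R^{m\times m}$, the symmetric matrix of $\sum_{i,j}u_{ij}Q_{ij}$ is
$$\frac1{2\sqrt{d_k}}\begin{pmatrix}0&u\\u^\top&0\end{pmatrix}\otimes I_{d_k},$$
which has norm at most $|u|/(2\sqrt{d_k})$. Both classes are therefore $d^{-1/2}$-flat.

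Put $f=(F_1-F_2)/\sqrt2$ and $\epsilon=d^{-1/209}$. For large $d$, Theorem 2.5 gives
$$\mathbb E_{q_1}f-\mathbb E_{q_2}f\le Cd^{-1/208}\le\epsilon.$$
So either $\mathbb E_{q_1}f\le\epsilon/2$ or $\mathbb E_{q_2}f\ge-\epsilon/2$.

The same norm bound shows that the Jacobian of $\xi\mapsto X$ has norm at most $|\xi|/(m\sqrt{d_k})$. Since $f$ is 1-Lipschitz, the Gaussian Poincaré inequality gives
$$\operatorname{Var}_{q_k}f\le\frac{\mathbb E|\xi|^2}{m^2d_k}=\frac2m.$$
Certification at radius $\epsilon$ requires $f\ge\epsilon$ in class 1 and $f\le-\epsilon$ in class 2. By Chebyshev's inequality, one of the classes is certified with probability at most $8/(m\epsilon^2)$. Hence
$$\operatorname{CA}(F,\epsilon)\le\frac12+\frac4{m\epsilon^2}\le\frac12+\frac1d.$$
The statement about networks follows from Proposition 2.3. ∎
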